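# The Price of Alignment: A New Phase Transition in Learning High-Dimensional Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of a multivariate latent tree has its own coordinates or labels, and a learner who combines local estimates has to align them. We determine the statistical cost of this step for binary trees of arbitrary shape and depth, with $p$ leaves and edge correlations at least $\theta$. For $k$-dimensional Gaussian variables with unknown rotations on the edges, $O(\log^2 p)$ samples recover the tree in every dimension when $2\theta^4>1$. This threshold is sharp, and it is stricter than the Kesten–Stigum condition $2\theta^2>1$. Between the two thresholds, the minimax sample complexity is $\min\{k,p^{\alpha}\}$ up to powers of $\log p$, where $2^{-\alpha}=2\theta^4$. For variables with a large number $k$ of states and unknown relabelings, the sample complexity on large trees jumps from $\sqrt k$ to $k$ at $2\theta^2=1$, again up to powers of $\log p$. One polynomial-time procedure with $O(\log p)$ rounds gives all the upper bounds. The lower bounds hold for every estimator.

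## 1 INTRODUCTION

Latent tree models explain $p$ observed variables through a hierarchy of hidden ones. The variables are often long vectors or labels from a large alphabet. Huang et al. (2019) proposed a scalable method for this setting. It learns small sub-trees, infers their hidden variables, and aligns the hidden labels as the sub-trees are merged. They state an $O(\log p)$ sample bound for the structure and describe it as independent of the dimension. However, the constant in that bound depends on the depth of the tree and on the hidden dimension $k$. A guarantee that is uniform in both faces three challenges.

1. **Challenge 1: Depth.** Correlations between leaves decay exponentially with their distance. Reaching deep edges with few samples requires estimates of hidden variables.
2. **Challenge 2: Alignment.** Such an estimate combines leaves written in different frames. Estimating a rotation of $\mathbb R^k$, or a permutation of $k$ labels, takes on the order of $k$ samples. The tree itself might be learnable from far fewer.
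3. **Challenge 3: Unknown shape.** In an unbalanced tree, two nodes can look like siblings when an undetected deep branch lies between them.

**Challenge 1** is well studied for fixed $k$. For symmetric binary and scalar Gaussian variables, polylogarithmic sample sizes suffice up to the Kesten–Stigum threshold $2\theta^2=1$ and no further (Mossel, 2004; Daskalakis et al., 2011; Mossel et al., 2013). This is also the threshold for estimating hidden variables in a known model, an agreement first conjectured by Steel. For **challenge 2**, Mossel (2016) learns balanced trees with unknown relabelings from $C(k)\log p$ samples, without determining $C(k)$. The solutions to **challenge 3** by Daskalakis et al. (2011) and Mihaescu et al. (2013) assume common labels.

We show that depth and alignment interact, and that the interaction creates a new threshold.

**Summary of Contributions**

**(1)** For Gaussian models with unknown rotations, dimension-free learning from polylogarithmically many samples is possible for $2\theta^4>1$ and impossible for $2\theta^4<1$. Thus the thresholds for learning and for hidden state estimation separate in high dimension.

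**(2)** We determine the dependence on $k$ in the Gaussian and categorical models, as shown in Table 1.

**(3)** For Gaussian models with arbitrary edge matrices, $O((k+\log p)\log p)$ samples suffice throughout the Kesten–Stigum regime. No polylogarithmic dimension-free bound holds for this larger class at any noise level.

| Edge correlation | Isotropic Gaussian | Categorical, large $k$ |
|---|---|---|
| $\theta>2^{-1/4}$ | $\tilde\Theta(1)$ | $\tilde\Theta(\sqrt k)$ |
| $2^{-1/2}<\theta<2^{-1/4}$ | $\tilde\Theta(\min\{k,p^\alpha\})$ | $\tilde\Theta(\sqrt k)$ |
| $1/2<\theta<2^{-1/2}$ | at least $p^{\Omega(1)}$ | $\tilde\Theta(k)$ for $k\le p^c$ |
| $\theta<1/2$ | at least $p^{\Omega(1)}$ | at least $p^{\Omega(1)}$ |

*Table 1: Minimax sample complexity of structure recovery. Tildes hide powers of $\log p$. The $p^{\Omega(1)}$ entries were known for fixed $k$.*

## 2 LATENT TREE GRAPHICAL MODEL

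Let $\mathcal T$ be an unrooted tree with $p\ge16$ labeled leaves, in which all other nodes have degree three. Node $v$ carries a variable $x_v$. The variables are Markov on $\mathcal T$, and only the leaves are observed.

Fix $0<\theta\le\bar\theta<1$, known to the learner. The positive constants $c,C,k_0$, and those in $O(\cdot)$, depend only on $\theta$ and $\bar\theta$. We write $\|\cdot\|$ for the operator norm.

**Gaussian models.** In the class $\mathsf G$, the variables are jointly Gaussian and each is $N(0,I_k)$. For adjacent $u,v$, the matrix $\mathbb E[x_ux_v^\top]$ has singular values in $[\theta,\bar\theta]$. In the *isotropic* subclass $\mathsf G_{\rm iso}$, this matrix equals $\theta_eO_e$, with $\theta_e\in[\theta,\bar\theta]$ and $O_e$ orthogonal.

**Categorical models.** In the class $\mathsf P$, each $x_v$ is uniform on $[k]$. Across an edge $e$, the label is passed through a permutation $\pi_e$ with probability $\theta_e\in[\theta,\bar\theta]$. Otherwise it is redrawn uniformly. For constant $\theta_e$ this is the varying representation model of Mossel (2016).

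*Remark:* In $\mathsf G_{\rm iso}$ and $\mathsf P$, a change of frame at each node makes every $O_e$ or $\pi_e$ the identity. Each leaf is then seen through an unknown rotation or permutation. Our analysis uses this *common frame*, but the learner does not know it.

**Learning objective.** Let $N^*(\mathsf M)$ be the least number of independent samples from which some estimator returns $\mathcal T$ with probability at least $3/4$, for every model in the class $\mathsf M$ with the given $k$ and $p$.

## 3 APPROACH OVERVIEW

Take two samples $x,x'$ from an isotropic model. The inner product $\langle x_v,x'_v\rangle$ does not depend on the frame at $v$, and its correlation across an edge is $\theta_e^2$. So the inner products form a scalar signal that needs no alignment, and its Kesten–Stigum condition is $2\theta^4>1$. In the categorical model, the collision indicator $\mathbf 1\{x_v=x'_v\}$ plays the same role.

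The lower bounds show that no statistic has a better threshold when the sample size is a small multiple of $k$. In the Gaussian case, the data then carry only the Gram matrices of the samples at the leaves. We couple two copies of the Gram matrix process so that their difference shrinks by nearly $\theta^2$ per edge, even though the underlying vectors contract only by $\theta$.

Section 4 gives structure tests that apply to all of these signals. Section 5 builds the hidden state estimators, and Section 6 combines the two.

## 4 STRUCTURE LEARNING

Suppose that adjacent nodes carry $r\times r$ matrices $A_{uv}=A_{vu}^\top$ with singular values in $[\lambda,\bar\lambda]\subset(0,1)$. Extend $A_{uv}$ to all pairs of nodes by multiplying along paths, with $A_{uu}=I$. Fix a slack $0<\delta\le\lambda/4$.

**Definition 4.1 (Probe).** A leaf is a probe, and it is its own *root* and *cone*. Suppose $P_1,P_2$ are probes whose cones lie in different components of $\mathcal T-v$, and whose roots satisfy $\sigma_{\min}(A_{\rho(P_j)v})\ge\lambda-2\delta$. Then $P=(v;P_1,P_2)$ is a probe with root $\rho(P)=v$. Its cone consists of $v$ and those two components. The paths from $v$ to the $\rho(P_j)$ are called *links*.

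The *subprobes* of $P$ are $P$ and the subprobes of $P_1$ and $P_2$. The *span* of $P$ is the smallest subtree containing its leaves. Two probes are *apart* if their cones are disjoint. The path joining two disjoint spans is their *bridge*.

*Remark:* A cone is one side of an edge. A link may contain several edges, so a probe may skip branches. The learner knows a probe only as a nested family of leaf sets.

The learner stores a pool of probes. Section 5 supplies the following property, with a constant $K$ independent of $r$ and $\delta$.

**Property 4.2 (Probe correlations).** Stored probes $P,Q$ with disjoint spans have a matrix $\Sigma(P,Q)$ such that:

- **(S1)** If they are apart, then $\Sigma(P,Q)=B_PA_{\rho(P)\rho(Q)}B_Q^\top$. Here $B_P$ has singular values in $[1/K,K]$, and $B_P=I$ for a leaf.
- **(S2)** If their bridge has $n$ edges, then $\|\Sigma(P,Q)\|\le K\bar\lambda^n$.

In each round the learner computes estimates $\hat\Sigma$ for all stored pairs. The round is *accurate* if $\|\hat\Sigma-\Sigma\|\le\epsilon$ for all pairs with disjoint spans. Here $\epsilon=c\delta$ for a sufficiently small $c$.

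**Triplets:** Let $a,a',b$ be mutually apart. The median $v$ of their roots lies outside all three cones and separates them. Put $\Gamma_a=B_aA_{\rho(a)v}$, and likewise for $a'$ and $b$. Then (S1) gives $\Sigma(a,b)=\Gamma_a\Gamma_b^\top$, so

$$\Sigma(a,b)\Sigma(a',b)^{-1}=\Gamma_a\Gamma_{a'}^{-1},\qquad H(a;a',b):=\Sigma(a,b)\Sigma(a',b)^{-1}\Sigma(a',a)=\Gamma_a\Gamma_a^\top.\tag{1}$$

Hats denote plug-in estimates, with $\hat H$ symmetrized. We use (1) only for roots at bounded distance, where all singular values lie in a fixed compact subset of $(0,\infty)$. There, inverses and positive definite inverse square roots are Lipschitz in operator norm, uniformly in $r$. Hence all plug-in errors are $O(\epsilon)$.

**Certifying pairs:** Each stored probe $R=(v;R_1,R_2)$ has a *witness* $W$. This is a stored probe apart from $R$ whose root is within $n_1$ edges of $v$. For a probe $Z$, define

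$$\Phi(R,Z)=\Sigma(R_1,Z)-\Sigma(R_1,W)\Sigma(R_2,W)^{-1}\Sigma(R_2,Z).$$

A pair $P,Q$ is *certified* if:

- they share no leaf;
- $\|\hat\Sigma(P,Q)\|\ge\tau_0$;
- $\|\hat\Phi(R,Z)\|\le\tau_1$ whenever $R$ is a non-leaf subprobe of one and $Z$ is a subprobe of the other.

The constants $n_1,\tau_0,\tau_1$ are fixed in Appendix B.

**Lemma 4.3.** *In an accurate round, probes that are apart and have roots within five edges are certified. Conversely, certified probes are apart and have roots within $n_1$ edges.*

**Chains:** Consider stored probes $U_1,\dots,U_{m+1}$, with $m\ge2$, such that $U_i,U_j$ are certified whenever $1\le|i-j|\le2$. For $2\le j\le m$, let $v_j$ be the median of the roots of $U_{j-1},U_j,U_{j+1}$. Define

$$E(a,a'\mid b,b')=H(a;a',b)^{-1/2}\,\Sigma(a,b)\,H(b;b',a)^{-1/2}.$$

For $U=(v;a,a')$, write $E(U\mid b,b')=E(a,a'\mid b,b')$. If $U$ is a leaf, take $a=U$ and omit the first factor. The sequence is a *chain* if the estimates of

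$$E(U_1\mid U_2,U_3),\qquad E(U_j\mid U_{j-1},U_{j+1})\ \ (2\le j\le m),\qquad E(U_j,U_{j-1}\mid U_{j+1},U_{j+2})\ \ (2\le j<m)$$

all have singular values in $[\lambda-\delta,(1+\bar\lambda)/2]$.

**Lemma 4.4.** *In an accurate round, a chain defines probes $P_1=U_1$ and $P_j=(v_j;P_{j-1},U_j)$ for $2\le j\le m$, and $U_{j+1}$ is a witness for $P_j$. Conversely, a certified sequence is a chain if these formulas define probes whose new links are single edges.*

Both lemmas are proved in Appendix B.

## 5 HIDDEN STATE ESTIMATION

**Linear signals:** Suppose $y_v\in\mathbb R^r$ are centered, $\mathbb E[y_uy_v^\top]=A_{uv}$ for all nodes $u,v$, and $2\lambda>1$. Take $\delta$ below a small constant $\delta_0$, so that

$$\kappa:=\frac{1+3\delta}{2(\lambda-2\delta)}\le\kappa_0<1.$$

For a leaf $i$, set $S_i=y_i$. For $P=(v;P_1,P_2)$ with witness $W$, set $S_P=M_1S_{P_1}+M_2S_{P_2}$, where $M_1,M_2$ are the plug-in estimates of

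$$M_1^*=\tfrac12H(P_1;P_2,W)^{-1/2},\qquad M_2^*=M_1^*\,\Sigma(P_1,W)\Sigma(P_2,W)^{-1}.\tag{2}$$

Here $\Sigma(P,Q)=\mathbb E[S_PS_Q^\top]$, with the expectation taken over new data and the coefficients held fixed. Along a chain, the estimates needed in (2) are computed from those for $U_1,\dots,U_{m+1}$ by bilinearity.

**Lemma 5.1.** *As long as the rounds are accurate, Property 4.2 holds and*

$$\|\operatorname{Cov}S_P\|\le V:=4\sum_{j=0}^{\lceil\log_2p\rceil}(2\kappa^2)^j .$$

**Rare binary signals:** Suppose $\xi_v$ is Bernoulli$(1/k)$. Across an edge $uv$ it is copied with probability $A_{uv}$ and is otherwise redrawn. Assume $\lambda-2\delta>1/2$.

For a constant $L$, the *frontier* of a probe consists of its subprobes at depth $L$ and its leaves at smaller depth. Depth is counted in links, so the frontier has at most $F=2^L$ members. Set $\hat\xi_P=1$ if a frontier leaf has $\xi=1$, or if at least two non-leaf frontier members $Z$ have $\hat\xi_Z=1$. Otherwise set $\hat\xi_P=0$.

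**Lemma 5.2.** *There are constants $L,c_0,k_0$ such that, for $k\ge k_0$ and every probe $P$,*

$$\Pr(\hat\xi_P=1\mid\xi_{\rho(P)}=1)\ge c_0,\qquad \Pr(\hat\xi_P=1\mid\xi_{\rho(P)}=0)\le 2F/k.$$

Table 2 lists the four signals we use. The slack $\delta$ is a small constant, except that in row (ii) it may depend on $p$.

| | Class | Signal | $r$ | $\lambda$ | Condition | Samples per round |
|---|---|---|---|---|---|---|
| (i) | $\mathsf G$ | $x_v$ | $k$ | $\theta$ | $2\theta^2>1$ | $O(k+\log p)$ |
| (ii) | $\mathsf G_{\rm iso}$ | $\langle x_v,x'_v\rangle/\sqrt k$ | 1 | $\theta^2$ | $2\theta^2>1$ | $O(V\delta^{-2}\log p)$ |
| (iii) | $\mathsf P$ | $\mathbf 1\{x_v=x'_v\}$ | 1 | $\theta^2$ | $2\theta^2>1,\ k\ge k_0$ | $O(\sqrt k\log p)$ |
| (iv) | $\mathsf P$ | $\mathbf 1\{x_v=\ell\}$, all $\ell$ | 1 | $\theta$ | $2\theta>1,\ k\ge k_0$ | $O(k\log(kp))$ |

*Table 2: Rows (i) and (iv) align the frames. Rows (ii) and (iii) do not.*

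**Lemma 5.3.** *In each row, suppose the earlier rounds were accurate and the pool has polynomial size. Then Property 4.2 holds. Moreover, the stated number of fresh samples makes the next round accurate with probability at least $1-p^{-2}$.*

The proofs are in Appendix C.

## 6 INTEGRATED STRUCTURE AND STATE ESTIMATION

We never try to decide whether a probe has skipped a branch. Among probes with a given cone, the complete one has the most leaves. It therefore suffices to keep the largest.

**Procedure 1: Chain Growing**

1. Store the $p$ leaves as probes.
2. Repeat $2\lfloor\log_2p\rfloor+1$ times:
   - (a) Estimate $\Sigma$ for all stored pairs from fresh samples, and find the certified pairs.
   - (b) Label each chain by the smallest leaves of its last three members, in order.
   - (c) For each label that occurs, find a chain maximizing the number of leaves of $P_m$. Store its probes $P_2,\dots,P_m$, with their witnesses and estimators.
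3. Take a stored probe with $p-1$ leaves, attach the remaining leaf to its root, and output the result.

**Lemma 6.1.** *If all rounds are accurate, Procedure 1 stores $O(p^4\log p)$ probes, runs in polynomial time, and outputs $\mathcal T$.*

The proof is in Appendix B.

## 7 THEORETICAL GUARANTEES

Let $\alpha=\log_2\frac1{2\theta^4}$ and $\beta=\log_2\frac1{2\theta^2}$. Procedure 1 attains each upper bound below with failure probability at most $1/p$.

**Theorem 7.1 (Isotropic Gaussian models).** *For every $k\ge1$:*

*(a) If $2\theta^4>1$, then $N^*(\mathsf G_{\rm iso})\le C\log^2p$.*

*(b) If $2\theta^4<1<2\theta^2$, then*

$$c\min\{k/\log p,\ p^\alpha\}\ \le\ N^*(\mathsf G_{\rm iso})\ \le\ C\min\{(k+\log p)\log p,\ p^\alpha\log^4p\}.$$

*Moreover, $N^*(\mathsf G_{\rm iso})\ge ck$ when $k\le p^{\alpha/2}$.*

*(c) If $2\theta^2<1$, then $N^*(\mathsf G_{\rm iso})\ge cp^\beta$.*

**Theorem 7.2 (Categorical models).** *Let $k\ge k_0$.*

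*(a) If $2\theta^2>1$, then $c\sqrt k\le N^*(\mathsf P)\le C\sqrt k\log^2p$.*

*(b) If $2\theta^2<1<2\theta$ and $k\le p^c$, then $ck\le N^*(\mathsf P)\le Ck\log^2p$.*

*(c) If $2\theta<1$, then $N^*(\mathsf P)\ge cp^{c}$.*

**Theorem 7.3 (Arbitrary edge matrices).** *If $2\theta^2>1$, then $N^*(\mathsf G)\le C(k+\log p)\log p$. For all $\theta<\bar\theta$ and $p$ a power of two,*

$$\sup_kN^*(\mathsf G)\ge c\,p^{2\log_2(\bar\theta/\theta)}.$$

*Remark:* If the leaves of an isotropic model are given in a common frame, each sample splits into $k$ scalar samples. Theorem 7.3 with $k=1$ then shows that $O(\log^2p)$ samples suffice for all $2\theta^2>1$. So the factor $k$ in Theorem 7.1(b) is due entirely to alignment.

*Proof of the upper bounds.* By Lemmas 5.3 and 6.1, we multiply the last column of Table 2 by $O(\log p)$ rounds. Only row (ii) needs comment. There $2\kappa^2=(1+O(\delta))/(2\theta^4)$. If $2\theta^4>1$, a small constant $\delta$ gives $V=O(1)$. If $2\theta^4<1$, the choice $\delta=\delta_0/\log_2p$ gives $V=O(p^\alpha)$. ∎

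The lower bounds rest on two contraction lemmas. Both concern a rooted binary tree with $\theta_e=\theta$ on every edge. Each leaf is seen through an independent Haar rotation or uniform permutation, shared by all $N$ samples. Put

$$\Lambda(\mu)=\sum_{\text{leaves }i}\mu^{\operatorname{depth}(i)}.$$

**Lemma 7.4 (Contraction of Gram matrices).** *Let $Q_X$ be the law of the leaf data when the root samples are the rows of $X\in\mathbb R^{N\times k}$. Suppose $k\ge8$, $N\le k/4$, and all leaves have depth at least two. With $G=XX^\top$ and $G'=X'X'^\top$,*

$$\mathrm{KL}(Q_X\|Q_{X'})\le C\,\Lambda\!\left(\theta^4+\tfrac{50N}{k}\right)\left(\tfrac1k\|G-G'\|_F^2+\|G^{1/2}-G'^{1/2}\|_F^2\right).$$

**Lemma 7.5 (Contraction of partitions).** *Let $Q_\omega$ be the law of the categorical leaf data when the root samples are $\omega\in[k]^N$. For all $\omega,\omega'$,*

$$\mathrm{TV}(Q_\omega,Q_{\omega'})\le\min\left\{N^2\Lambda\!\left(\theta^2+\tfrac{2N}k\right),\ N\Lambda(\theta)\right\}.$$

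Appendices D and E prove these lemmas and deduce the lower bounds.

**Computational complexity and scope:** Procedure 1 uses $O(\log p)$ adaptive rounds for every tree shape, and the correlation estimates within a round can be computed in parallel. We have not optimized the degree of its polynomial running time. Our results assume binary trees and equal hidden and observed dimensions. They leave open the logarithmic factors, the behavior at the thresholds, and the exact exponents in parts (c).

# Appendix

## A RELATED WORKS

Distance and spectral methods (Choi et al., 2011; Anandkumar et al., 2011; Huang et al., 2019) have sample bounds governed by correlations between leaves, which can be polynomially small in a deep tree. Zhang and Tan (2021) make the parameters explicit for Gaussian vectors. Their bounds for recursive grouping and neighbor joining contain a factor $k^4$ and grow exponentially with the largest normalized distance in the tree.

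The closest results are those of Mossel, Roch and Sly. Mossel et al. (2013) learn balanced scalar Gaussian trees from $O(\log^2p)$ samples when $2\theta^2>1$, and prove a polynomial lower bound when $2\theta^2<1$. Mossel et al. (2011) and Mossel (2016) reach $2\theta>1$ for large fixed alphabets. Theorem 7.2(c) is essentially due to Mossel (2003) and is included for completeness.

Mossel (2016) also conjectures a fourth-power threshold for a different problem, namely classification from low-order summaries under unknown relabelings. That conjecture concerns restricted algorithms, and we do not address it. To our knowledge, the transitions in the dependence on $k$ in Theorems 7.1 and 7.2 are new.

Several ingredients have earlier forms:

- Recursion (2) is a matrix version of the bias-correcting estimator of Mossel et al. (2013).
- Lemma 5.2 adapts the diluted-tree estimator of Mossel (2001).
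- The statistic $\Phi$ is a matrix form of the sibling test of Choi et al. (2011). Apartness corresponds to the dangling subtrees of Daskalakis et al. (2011).
- Chains play the role of path compression (Miller and Reif, 1985).
- Kong and Valiant (2017) use inner products between samples to estimate covariance spectra.
- Lemma 7.5 is a weighted path coupling (Bubley and Dyer, 1997).

## B PROOF OF CORRECTNESS FOR CHAIN GROWING

A link with $n$ edges satisfies $\lambda/2\le\bar\lambda^n$, so $n$ is at most a constant $n_0$. Set $\tau_0=\lambda^5/(2K^2)$ and choose $n_1$ with $K\bar\lambda^{n_1}<\tau_0/2$. Then set

$$n_2=\max\{n_1,2n_0\},\qquad \tau_1=\frac{\lambda^{n_0+n_2+1}(\bar\lambda^{-1}-\bar\lambda)}{4K^2}.$$

Finally, choose $c$ in $\epsilon=c\delta$ so that $\epsilon$ and all plug-in errors are below $\frac18\min\{\delta,\tau_0,\tau_1,1-\bar\lambda\}$.

*Proof of Lemma 4.3.* Suppose $P,Q$ are apart with roots within five edges. Then $\|\Sigma(P,Q)\|\ge2\tau_0$. Every tested pair $R,Z$ is apart, so $\Sigma(R_j,Z)=\Gamma_{R_j}A_{v\rho(Z)}B_Z^\top$ for $j=1,2$, where $v=\rho(R)$. By (1), $\Phi(R,Z)=0$. Hence $P,Q$ are certified.

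Now let $P,Q$ be certified.

*Claim: if subprobes $P'$ of $P$ and $Q'$ of $Q$ have disjoint spans, with a bridge of at most $n_2$ edges, then they are apart.*

Whenever a bridge joins two roots, it leaves each root through the boundary edge of its cone, so the two probes are apart. By symmetry, it remains to exclude the case where the endpoint $u$ in the span of $P'$ is not $\rho(P')$.

Since $u$ has an edge outside that span, it is interior to a link. Say this link runs from $v$ to $\rho(R_j)$, for a subprobe $R=(v;R_1,R_2)$ of $P'$. If the other endpoint of the bridge is $\rho(Q')$, put $Z=Q'$. Otherwise let $Z$ be the subprobe just below the link containing that endpoint.

The bridges from $Z$ to $R_1$ and to $R_2$ join roots, so $Z$ is apart from both. Also, $\rho(Z)$ is within $n_0+n_2$ edges of $u$. With $Y=A_{u\rho(Z)}B_Z^\top$, (S1) gives

$$\Sigma(R_j,Z)=\Gamma_{R_j}A_{uv}^{-1}Y,\qquad \Sigma(R_{3-j},Z)=\Gamma_{R_{3-j}}A_{uv}^\top Y.$$

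Therefore $\Phi(R,Z)=\pm\Gamma_{R_1}(A_{uv}^{-1}-A_{uv}^\top)Y$. The three factors have least singular values at least $\lambda/(2K)$, $\bar\lambda^{-1}-\bar\lambda$ and $\lambda^{n_0+n_2}/K$, respectively. So $\|\Phi(R,Z)\|\ge2\tau_1$, contradicting certification. This proves the claim.

Next suppose that the spans of $P$ and $Q$ meet. Take a minimal subprobe $Q'$ of $Q$ whose span meets that of $P$. It is not a leaf, because $P$ and $Q$ share no leaf. The spans of its two children miss the span of $P$. The path between their roots has at most $2n_0$ edges and meets that span. By the claim, both children are apart from $P$. But the complement of a cone is connected, so this path avoids the cone of $P$, a contradiction.

Thus the spans are disjoint. By (S2) and $\|\hat\Sigma(P,Q)\|\ge\tau_0$, their bridge has at most $n_1$ edges. Applying the claim to $P,Q$ completes the proof. ∎

*Proof of Lemma 4.4.* In $E(a,a'\mid b,b')$, let $u$ be the median of the roots of $a,a',b$, or let $u=a$ in the leaf case. Let $w$ be the median of the roots of $b,b',a$. Both lie on the path from $\rho(a)$ to $\rho(b)$. With $\Gamma_a=B_aA_{\rho(a)u}$ and $\Gamma_b=B_bA_{\rho(b)w}$,

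$$\Sigma(a,b)=\begin{cases}\Gamma_aA_{uw}\Gamma_b^\top&\text{if $u$ strictly precedes $w$,}\\ \Gamma_aA_{wu}^{-1}\Gamma_b^\top&\text{otherwise.}\end{cases}$$

For invertible $\Gamma$, the matrix $(\Gamma\Gamma^\top)^{-1/2}\Gamma$ is orthogonal. So $E$ has the singular values of $A_{uw}$ in the first case, and singular values at least one in the second. A passed test therefore shows that $u$ strictly precedes $w$ and that $\sigma_{\min}(A_{uw})\ge\lambda-2\delta$. A single edge in this order always passes. The tested pairs $(u,w)$ are $(\rho(U_1),v_2)$, $(\rho(U_j),v_j)$ and $(v_j,v_{j+1})$, which are exactly the new links. This gives the link bounds and the converse statement.

We now show by induction that $P_j$ is a probe whose cone is the complement of the component of $\mathcal T-v_j$ containing $U_{j+1}$. For $j=2$, this holds because $v_2$ separates the three cones.

For the step, $v_{j+1}$ lies strictly after $v_j$ on the path to $U_{j+1}$, so it is outside the cone of $P_j$. That cone is connected and contains $U_j$. Hence $P_j,U_{j+1},U_{j+2}$ lie in the three different components of $\mathcal T-v_{j+1}$, as required. Finally, $v_j$ is within $n_1$ edges of $\rho(U_{j+1})$ by Lemma 4.3. ∎

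*Proof of Lemma 6.1.* There are at most $p^3$ labels, and each adds at most $p$ probes per round. The chain conditions involve at most four consecutive members, and the leaf count of $P_m$ is additive. Step (c) is therefore a longest path problem on a graph of consecutive triples. This graph is acyclic, because the cone determined by a triple grows strictly at each step. So the procedure takes polynomial time.

Root $\mathcal T$ at leaf 1. Call a node *found* if it is the root of a stored probe whose leaves are exactly those below it. A label determines the cone of $P_m$: its root is the median of the three leaves, and it contains the first two. Hence, if any chain produces the complete probe at a node, that node is found in that round.

Give leaves rank zero. A hidden node gets the larger rank of its children, plus one if their ranks are equal. Ranks are at most $\log_2p$. We claim that after $2h$ rounds, the children of every hidden node of rank at most $h$ are found. This is vacuous for $h=0$.

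Let $v$ have rank $h+1$. Follow children of that rank down a path $v=v_m,\dots,v_2$. Let $u_1,u_2$ be the children of $v_2$, and for $j\ge3$ let $u_j$ be the child of $v_j$ off the path. Each $u_j$ has rank at most $h$, so it is a leaf or its children are found.

For a hidden $u_j$, choose an adjacent index $j'$. Let $W$ be the complete probe of $u_{j'}$ if that node is a leaf, and of one of its children otherwise. The children of $u_j$, followed by $W$, are mutually apart with roots within five edges. By Lemmas 4.3 and 4.4 they form a chain. So every $u_j$ is found by round $2h+1$.

If $m\ge3$, the complete probes of $u_1,\dots,u_m$ form a chain in the next round, and this finds $v_{m-1}$. In either case both children of $v$ are found, which proves the claim.

In the last round, leaf 1 serves as the witness for its neighbor, producing a probe with $p-1$ leaves. Any such probe skips no branch, so it determines $\mathcal T$. ∎

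## C ANALYSIS OF THE HIDDEN STATE ESTIMATORS

*Proof of Lemma 5.1.* Put $B_P=\mathbb E[S_Py_{\rho(P)}^\top]$. Every path out of a cone passes through its root, which gives the formula in (S1). We prove by induction that $\|M_j\|\le\kappa$ and that $B_P$ has singular values in $[1-\delta,1+\delta]$.

Along a chain, each estimator built so far is a combination of the $S_{U_i}$ whose coefficient norms sum to at most $1/(1-\kappa_0)$. So the inputs to (2) have error $O(\epsilon)$, whatever the length of the chain. For $c$ small enough, $\|M_j-M_j^*\|\le\delta/4$.

Write $\Gamma_j=B_{P_j}A_{\rho(P_j)v}$. By (1), $M_1^*\Gamma_1=M_2^*\Gamma_2=O/2$ for an orthogonal matrix $O$. Consequently

$$\|M_j\|\le\frac1{2(1-\delta)(\lambda-2\delta)}+\frac\delta4\le\kappa,\qquad \|B_P-O\|=\|M_1\Gamma_1+M_2\Gamma_2-O\|\le\delta .$$

This completes the induction. If $r=1$ and all $A_{uv}>0$, the same induction shows that all coefficients are positive.

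Next, with $K_1=2/(1-\kappa_0)$, we have

$$\|\mathbb E[S_Py_u^\top]\|\le K_1\quad\text{for every node }u.\tag{3}$$

Indeed, the left side is at most 2 if $P$ is a leaf or if $u$ is outside its cone. In general, $u$ is outside the cone of at least one child, and induction gives the bound $\kappa(2+K_1)\le K_1$. For a bridge from $u$ to $w$,

$$\Sigma(P,Q)=\mathbb E[S_Py_u^\top]\,A_{uw}\,\mathbb E[y_wS_Q^\top].$$

So (S2) holds with $K=K_1^2$.

Finally, $S_P=B_Py_v+\sum_jM_j(S_{P_j}-\Gamma_jy_v)$ is a sum of three uncorrelated terms. Thus

$$\|\operatorname{Cov}S_P\|\le4+\kappa^2\left(\|\operatorname{Cov}S_{P_1}\|+\|\operatorname{Cov}S_{P_2}\|\right).$$

Unrolling gives the bound $4\sum_R\kappa^{2\operatorname{depth}(R)}$, summed over subprobes $R$. There are fewer than $2p$ of these, with at most $2^j$ at depth $j$. Since $\kappa<1$, the sum is largest when the top levels are filled first. This gives $V$. ∎

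*Proof of Lemma 5.2.* A branching process with offspring law Bin$(2,\lambda-2\delta)$ is supercritical. Call its survival probability $4c_0$. Choose $M$ with $\Pr(\mathrm{Bin}(M,c_0)\ge2)\ge1/2$. The population tends to infinity on survival, so we can choose $L$ such that generation $L$ has at least $M$ members with probability at least $2c_0$.

We use induction on the probe. The case of a leaf is immediate.

Suppose $\xi_{\rho(P)}=1$, and extend the frontier leaves to depth $L$ by dummy binary subtrees. With probability at least $2c_0$, copying links reach at least $M$ nodes at depth $L$. If one of them lies at or below a frontier leaf, then $\hat\xi_P=1$. Otherwise, $M$ non-leaf frontier members have root value one. Their estimators equal one independently, each with probability at least $c_0$. This proves the first bound.

Let $\mathcal F$ be the event that some frontier root has $\xi=1$. Then $\Pr(\mathcal F\mid\xi_{\rho(P)}=0)\le F/k$. Outside $\mathcal F$, the event $\hat\xi_P=1$ needs two independent false alarms, so

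$$\Pr(\hat\xi_P=1,\ \mathcal F^c\mid\xi_{\rho(P)})\le\binom F2\left(\frac{2F}k\right)^2\le\frac{2F^4}{k^2}.\tag{4}$$

The second bound follows for $k\ge2F^3$. ∎

*Proof of Lemma 5.3.* Condition on the earlier rounds, so that the pool and its estimators are fixed.

**Row (i).** For small constant $\delta$ we have $2\kappa^2<1$, so $V=O(1)$. The pair $(S_P,S_Q)$ is a $2k$-dimensional Gaussian vector with covariance norm $O(1)$. Its sample covariance is $\epsilon$-accurate from $O(k+t)$ samples, except with probability $2e^{-t}$ (Davidson and Szarek, 2001). Take $t=C\log p$ and a union bound.

For the next two rows, we average a symmetric kernel $\varphi(x,x')$ over all pairs in a batch of $n$ samples. With $\varphi_1(x)=\mathbb E[\varphi\mid x]$, the variance of this U-statistic is at most

$$4\operatorname{Var}(\varphi_1)/n+4\,\mathbb E[\varphi^2]/n^2.\tag{5}$$

Once (5) is below $\epsilon^2/16$, the median over $O(\log p)$ batches is within $\epsilon/2$ of $\mathbb E\varphi$ for all required pairs, with the required probability.

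**Row (ii).** In the common frame, $\mathbb E[x_ux_v^\top]=\theta_{uv}I$, where $\theta_{uv}$ is the product of the $\theta_e$ along the path. So the signal satisfies $\mathbb E[y_uy_v]=\theta_{uv}^2$, and Lemma 5.1 applies.

Take $\varphi=S_PS_Q$. Each factor is a quadratic polynomial in Gaussian variables. Hypercontractivity (Janson, 1997) gives $\|S\|_{L^4}\le3\|S\|_{L^2}$, and hence $\mathbb E\varphi^2\le81V^2$.

Write $S_P=\sum_ia_iy_i$ and $S_Q=\sum_jb_jy_j$, with positive coefficients. If the bridge runs from $u$ to $w$, then

$$\varphi_1=\frac{\theta_{uw}}k\Big\langle\sum_ia_i\theta_{iu}x_i,\ \sum_jb_j\theta_{jw}x_j\Big\rangle .$$

By Cauchy–Schwarz and (3), each coordinate of the first vector has variance

$$\sum_{i,i'}a_ia_{i'}\theta_{iu}\theta_{i'u}\theta_{ii'}\le\Big(\sum_ia_i\theta_{iu}^2\Big)\Big(\sum_{i,i'}a_ia_{i'}\theta_{ii'}^2\Big)^{1/2}\le K_1\sqrt V.$$

The same holds for the second vector. Different coordinates are independent, so $\operatorname{Var}\varphi_1\le2K_1^2V/k$. By (5), $n=O(V/\epsilon^2)$ suffices.

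**Row (iii).** Across an edge, both samples are copied with probability $\theta_e^2$. Otherwise they collide with probability $1/k$, whatever their previous values. So the collision indicator is a rare binary signal. Define

$$b_P(u)=\Pr(\hat\xi_P=1\mid\xi_u=1)-\Pr(\hat\xi_P=1\mid\xi_u=0).$$

Monotonicity gives $b_P(u)\in[0,1]$. For large $k$, Lemma 5.2 gives $B_P:=b_P(\rho(P))\ge c_0/2$. For a bridge from $u$ to $w$, set $\Sigma(P,Q)=b_P(u)A_{uw}b_Q(w)$. Property 4.2 follows.

By the Markov property, $\operatorname{Cov}(\hat\xi_P,\hat\xi_Q)=\Sigma(P,Q)(k-1)/k^2$. Also $\mathbb E\hat\xi_P=O(1/k)$. So the kernel $\varphi=k\hat\xi_P\hat\xi_Q$ has mean $\Sigma(P,Q)+O(1/k)$ and satisfies $\mathbb E\varphi^2=O(k)$. The bias is below $\epsilon/2$ for $k\ge k_0$.

To bound $\operatorname{Var}\varphi_1$, consider the pairs $(x,x')$ and $(x,x'')$. Given $x$, their events $\mathcal F$ are independent, and each has probability at most $F/k$. Together with (4), this gives

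$$\operatorname{Var}\varphi_1\le\mathbb E[\varphi(x,x')\varphi(x,x'')]\le F^2+4F^4 .$$

By (5), $n=O(\sqrt k)$ suffices.

**Row (iv).** For each label $\ell$ of the common frame, $\xi^\ell_v=\mathbf 1\{x_v=\ell\}$ is a rare binary signal. Define $\Sigma$ as in row (iii). By symmetry it does not depend on $\ell$.

We maintain, for every stored probe, the correct matching of labels among its leaves. The learner can then compute $(\hat\xi_P^\ell)_\ell$ up to one unknown permutation. Since $\operatorname{Cov}(\xi_u^\ell,\xi_w^{\ell'})=A_{uw}(\mathbf 1\{\ell=\ell'\}/k-1/k^2)$,

$$k\,\mathbb E[\hat\xi_P^\ell\hat\xi_Q^{\ell'}]=\mathbf 1\{\ell=\ell'\}\,\Sigma(P,Q)+O(1/k).$$

Each product is Bernoulli with mean $O(1/k)$. By Bernstein's inequality, $O(k\log(kp))$ samples estimate all entries of all these $k\times k$ tables within $\epsilon/2$.

Take $\hat\Sigma(P,Q)$ to be the largest entry. It is within $\epsilon$ of $\Sigma(P,Q)$, and it does not depend on the unknown permutations. For a certified pair, $\Sigma(P,Q)\ge\tau_0/2>2\epsilon$, so the row maxima give the correct matching between $P$ and $Q$. Composing these matchings along a chain maintains the invariant. ∎

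## D GAUSSIAN LOWER BOUNDS

*Proof of Lemma 7.4.* Put $s^2=1-\theta^2$. In the common frame, a child of $X$ is $\theta X$ plus $s$ times a standard Gaussian matrix. By rotation invariance, the Gram matrices form a Markov process on the tree. Given a parent Gram matrix $G$, we may take $X=[G^{1/2},0]$, so that

$$G_{\rm child}=(\theta G^{1/2}+sZ)(\theta G^{1/2}+sZ)^\top+s^2WW^\top .$$

Here $Z$ is $N\times N$ and $W$ is $N\times(k-N)$, and they are independent standard Gaussian matrices.

Run the processes from $G$ and $G'$ with the same $Z,W$ at every hidden node. Write $\Delta=G-G'$ and $R=G^{1/2}-G'^{1/2}$. The terms quadratic in the noise cancel, leaving

$$\Delta_{\rm child}=\theta^2\Delta+\theta s\,(RZ^\top+ZR).$$

Let $a_j$ and $r_j$ be the expectations of $\|\Delta\|_F^2$ and $\|R\|_F^2$ at depth $j$. Then

$$a_{j+1}\le\theta^4a_j+4Ns^2r_j.\tag{6}$$

Below the root, both Gram matrices dominate $s^2WW^\top$. The identity $\Delta=G^{1/2}R+RG'^{1/2}$ therefore gives $\|\Delta\|_F\ge2s\,\sigma_{\min}(W)\|R\|_F$. Moreover, $\Delta$ at a node is independent of $W$ at that node.

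For an $N\times(N+q)$ standard Gaussian matrix with $q\ge4$, and for $z\ge1$,

$$\Pr\left(\sigma_{\min}^{-1}\ge z\,\frac{e\sqrt{N+q}}{q+1}\right)\le z^{-(q+1)}$$

(Halko et al., 2011, Proposition 10.4). Here $q=k-2N\ge k/2$. Integrating gives $\mathbb E\,\sigma_{\min}(W)^{-2}\le\frac53\cdot\frac{4e^2}k\le\frac{50}k$. Hence, for $j\ge1$,

$$r_j\le\frac{50\,a_j}{4s^2k},\qquad a_{j+1}\le\mu a_j,\qquad\text{where }\mu=\theta^4+\frac{50N}k .$$

Also, (6) gives $a_1\le a_0+kr_0$.

Given the hidden Gram matrices, the leaves are independent. Each is a random rotation of $\theta[G^{1/2},0]$ plus Gaussian noise of variance $s^2$, where $G$ belongs to its parent. Its two conditional laws therefore have divergence at most $\theta^2\|R\|_F^2/(2s^2)$. By joint convexity of KL,

$$\mathrm{KL}(Q_X\|Q_{X'})\le C\sum_{\text{leaves }i}r_{\operatorname{depth}(i)-1}\le C\Lambda(\mu)\,(a_0/k+r_0).\qquad∎$$

**The hard pair.** Let $t=\lfloor\log_2(p/4)\rfloor\ge2$. Divide the leaves among four rooted binary trees with all leaves at depth $t$ or $t+1$. Join their roots by the quartet $12|34$ or by $13|24$. Give every edge correlation $\theta$, and randomize the leaf frames. Each resulting data law is a mixture of models in the class with a single topology.

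Let $D_j$ be the leaf data of subtree $j$, and let $X_j$ be its root samples. The product $\Pi$ of the laws of the $D_j$ is the same for both topologies. Success with probability $3/4$ requires the two data laws to be at total variation distance at least $1/2$. So one of them, say $\mathbb P$, satisfies

$$\mathrm{TV}(\mathbb P,\Pi)\ge1/4.\tag{7}$$

From now on $\Lambda$ is summed over all four subtrees. Then $\Lambda(\mu)\le8(2\mu)^t$ for $\mu\le1$.

*Proof of the lower bounds in Theorem 7.1.* First assume $k\ge8$ and $N\le k/4$, and write $\Lambda=\Lambda(\theta^4+50N/k)$. We apply Lemma 7.4 twice.

For independent standard Gaussian $X,X'$, we have $\mathbb E\|G-kI\|_F^2=kN(N+1)$ and $\|G^{1/2}-\sqrt kI\|_F\le\|G-kI\|_F/\sqrt k$. So convexity gives

$$I(X_j;D_j)\le\mathbb E\,\mathrm{KL}(Q_X\|Q_{X'})\le C\Lambda N^2.\tag{8}$$

Next let $U=(D_l)_{l\ne j}$, which is independent of $D_j$ given $X_j$. Talagrand (1996) proved that any law $\nu$ can be coupled to the standard Gaussian law $\gamma$ with expected squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$. Apply this to the law of $X_j$ given $U$. Averaging over $U$, we obtain matrices $X,X'$, each marginally standard Gaussian, such that

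$$\mathbb E\|X-X'\|_F^2\le2I(U;X_j),\qquad I(U;D_j)\le\mathbb E\,\mathrm{KL}(Q_X\|Q_{X'}).$$

The inequality of Araki and Yamagami (1981) gives $\|G^{1/2}-G'^{1/2}\|_F^2\le2\|X-X'\|_F^2$. When $\|X\|,\|X'\|\le3\sqrt k$, we also have $\|G-G'\|_F^2\le36k\|X-X'\|_F^2$. The complementary event has probability at most $2e^{-k/2}$ (Davidson and Szarek, 2001). By Cauchy–Schwarz, it contributes at most $k^{O(1)}e^{-k/4}=O(1)$ to $\mathbb E\|G-G'\|_F^2$. Therefore

$$I(U;D_j)\le C\Lambda\,(I(U;X_j)+1).\tag{9}$$

Data processing and conditional independence give $I(U;X_j)\le\sum_{l\ne j}I(X_l;D_l)$. Combining the chain rule with (8) and (9),

$$\mathrm{KL}(\mathbb P\|\Pi)\le\sum_jI\big(D_j;(D_l)_{l\ne j}\big)\le C(\Lambda^2N^2+\Lambda).$$

By (7) and Pinsker's inequality, success forces $N\Lambda\ge c$. When $2\theta^4<1$ and $N\le k/100$, this implies

$$N\left(2\theta^4+100N/k\right)^t\ge c.$$

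If $N\le k/(100t)$, the left side is at most $CNp^{-\alpha}$. For fixed $0<\eta<\alpha$, if $N/k$ is below a small constant depending on $\eta$, the left side is at most $CNp^{-\eta}$. Hence

$$N^*\ge c\min\{k/\log p,\ p^\alpha\}\qquad\text{and}\qquad N^*\ge c_\eta\min\{k,\ p^\eta\}.\tag{10}$$

Both bounds are trivial for $k<8$. Taking $\eta=\alpha/2$ completes part (b).

For part (c), couple the sample matrices themselves using common noise. Their difference at depth $j$ is $\theta^j(X-X')$. So for all $N$ and $k$,

$$\mathrm{KL}(Q_X\|Q_{X'})\le C\Lambda(\theta^2)\|X-X'\|_F^2.$$

The same two steps, now without truncation, give $\mathrm{KL}(\mathbb P\|\Pi)\le C\Lambda(\theta^2)^2Nk$. Thus $N^*\ge cp^{2\beta}/k$, which proves (c) when $k\le p^\beta$. For larger $k$, use (10) with $\eta=\beta<\alpha$. ∎

*Proof of the lower bound in Theorem 7.3.* Use the hard pair with four complete subtrees of depth $t$, and split the coordinates into four equal blocks. Make all edge matrices diagonal before the leaves are rotated. Inside subtree $j$, block $j$ has correlation $\bar\theta$. All other correlations are $\theta$.

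The data are a randomized function of the leaf Gram matrices $G_i$. Fix $N$ and $p$, and let $k\to\infty$ through multiples of four. The tuple $((G_i-kI)/\sqrt k)_i$ is a normalized sum of $k/4$ independent, identically distributed vectors with finite variance. It has a density once $k\ge N$. Under these conditions, Prokhorov's theorem gives convergence to the Gaussian limit in total variation (see Bally and Caramellino, 2016).

Up to scaling, this limit consists of $N(N+1)/2$ independent copies of $N(0,\Omega)$. Here $\Omega_{ii'}$ is the average over the four blocks of the squared correlation between leaves $i$ and $i'$.

Let $\Omega_0$ keep only the entries within subtrees. It is the same for both topologies. The indicator vector of each subtree is an eigenvector of $\Omega_0$, with eigenvalue at least $2^t\bar\theta^{4t}/4$. Between two subtrees, $\Omega$ is constant and at most $(\theta\bar\theta)^{2t}$, because no block has correlation $\bar\theta$ in both. Therefore

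$$\|\Omega_0^{-1/2}\Omega\,\Omega_0^{-1/2}-I\|_F\le16(\theta/\bar\theta)^{2t}.$$

When this norm is at most $1/2$, its square bounds $\mathrm{KL}(N(0,\Omega)\|N(0,\Omega_0))$. So for $N\le c(\bar\theta/\theta)^{2t}$, the two limits are at total variation distance less than $1/2$. The same then holds for the two data laws when $k$ is large. Since $2^t=p/4$, the bound follows. ∎

## E CATEGORICAL LOWER BOUNDS

*Proof of Lemma 7.5.* Put $\mu=\theta^2+2N/k$. Suppose first that $\omega,\omega'$ differ in one sample, where they take the labels $\ell$ and $\ell'$. Let $m$ count the other samples whose label is $\ell$ or $\ell'$. We prove by induction on the tree that

$$\mathrm{TV}(Q_\omega,Q_{\omega'})\le m\,\Lambda(\mu).$$

If $m=0$, then $\omega'$ is a relabeling of $\omega$. The transitions commute with relabeling and the leaf labels are randomly permuted, so $Q_\omega=Q_{\omega'}$. If $m\ge1$ and the tree is a single leaf, the bound is trivial.

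Otherwise, use the same copying decisions and redrawn labels for both configurations. At a given child, the disagreement survives with probability $\theta$. Independently of this, the new count has mean at most $\theta m+2N/k$. Since $m\ge1$, we have $\theta(\theta m+2N/k)\le m\mu$. Summing the inductive bounds over the two children proves the claim.

Any two configurations are connected by at most $N$ single changes, each with $m\le N$. This gives the bound $N^2\Lambda(\mu)$. For the second bound, a single disagreement reaches a leaf at depth $j$ with probability $\theta^j$. A union bound gives $N\Lambda(\theta)$. ∎

*Proof of the lower bounds in Theorem 7.2.* Use the hard pair of Appendix D with random leaf permutations. Given the four root configurations, the $D_j$ are independent. Lemma 7.5 bounds the distance from each conditional law to its marginal. So (7) forces

$$N^2\Lambda(\theta^2+2N/k)\ge\tfrac14\qquad\text{and}\qquad N\Lambda(\theta)\ge\tfrac14 .$$

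The second inequality gives part (c).

Suppose $2\theta^2<1$. If $N/k$ is below a small constant, then $2(\theta^2+2N/k)\le2^{-\eta}$ for a constant $\eta>0$, and the first inequality gives $N\ge cp^{\eta/2}$. Thus $N^*\ge c\min\{k,p^{\eta/2}\}$, which proves part (b).

For part (a), choose two disjoint pairs of sibling leaves, and exchange one leaf from each pair. This changes the topology. With probability at least $1-N^2/k$, neither exchanged leaf shows a repeated label. On that event, the random permutations make their two label sequences independent, uniform among sequences without repeats, and independent of all other data. The two data laws are therefore within $N^2/k$ in total variation, so success requires $N\ge\sqrt{k/2}$. ∎
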